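# A stability bound for every self-located robust frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-located robust frames allow every signal in $\mathbb R^n$ to be recovered stably from as few as $2n-1$ unordered frame coefficients. We study how small the stability constant can be. Fix $\beta<1/2$, let $n$ be large, and let $n^{-\beta}\le\delta\le1$. We prove that if at most $(2+\delta)n$ unordered coefficients are received, then every real frame and every recovery algorithm amplify worst-case noise by a factor of at least $n^{c/\delta}$, where $c>0$ depends only on $\beta$. No randomness or genericity of the frame is assumed, and the bound holds even when nothing is erased. Gaussian frames of polynomial length attain it up to the constant in the exponent. Consequently, frames of polynomial length can have polynomial noise amplification exactly when the number of received coefficients per dimension stays above and bounded away from $2$. With $2n-1$ or $2n$ coefficients, the amplification is at least $\exp(n^{1/2-o(1)})$ for every frame.

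*MSC:* 42C15, 15A12, 94A12

*Keywords:* Self-located robust frames; Unlabeled sensing; Condition numbers; Erasure recovery

## 1. Introduction

The redundancy of a frame can be used to repair damage that occurs in transmission. We consider a channel which erases some frame coefficients, delivers the others in an unknown order, and adds noise. First we fix the notation.

A frame for $\mathbb R^n$ is a spanning sequence $\Phi=\{\varphi_i\}_{1\le i\le N}$. Suppose that $m\ge0$ coefficients are erased, so that $k=N-m$ are received. Let $I_{N,k}$ be the set of sequences of $k$ different elements of $[N]=\{1,\dots,N\}$. For $\mathbf i=(i_1,\dots,i_k)\in I_{N,k}$, put
$$T_{\mathbf i}f=(\langle f,\varphi_{i_1}\rangle,\dots,\langle f,\varphi_{i_k}\rangle)^T .$$
Han and Sun [8] studied the recovery of almost all signals when the locations of the coefficients are unknown. To recover all signals, Han, Lv and Sun introduced the following class.

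**Definition 1.1.** (See [7].) The frame $\Phi$ is *self-located robust* with respect to $m$-erasures if $T_{\mathbf i}f=T_{\mathbf j}g$, with $\mathbf i,\mathbf j\in I_{N,N-m}$, implies $f=g$.

They proved that this requires $N-m\ge2n-1$. Random frames and frames built from cube roots of primes have the property when $N-m\ge2n$, and a modification of either reaches $2n-1$. They also proved that every self-located robust frame admits a recovery algorithm whose error is at most a constant times the noise [7, Theorem 3.1]. The constant depends on the frame. We ask how small it can be made by choosing the frame and the algorithm well.

**Definition 1.2.** The *condition number* of $\Phi$ with respect to $m$-erasures is
$$\kappa_m(\Phi)=\frac{\max_{\mathbf i}\|T_{\mathbf i}\|}{a_m(\Phi)},\qquad\text{where}\quad a_m(\Phi)=\min_{\mathbf i,\mathbf j\in I_{N,N-m}}\ \inf_{f\ne g}\frac{\|T_{\mathbf i}f-T_{\mathbf j}g\|}{\|f-g\|}.$$

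The numerator removes the effect of multiplying the frame by a constant. With this normalization, $\kappa_m(\Phi)$ is within a factor $2$ of the noise amplification of the best algorithm (Proposition 2.1). For a real frame, allowing complex signals gives the same number, as one sees by separating real and imaginary parts.

The recovery problem is also known as unlabeled sensing. Unnikrishnan, Haghighatshoar and Vetterli [13] independently obtained uniqueness from $2n$ random measurements, and proved stability as the noise tends to zero. Peng and Tsakiris [11] proved local stability in a more general setting. For Gaussian frames and a fixed signal, Pananjady, Wainwright and Courtade [10] gave necessary and sufficient signal-to-noise ratios for recovering the permutation. Hsu, Shi and Sun [9] gave lower bounds for estimating the signal with random frames. For the related sorting-based embeddings of $n$-point clouds, Dym et al. [3] proved a universal distortion bound of order $\sqrt n$. None of these results excludes a specially designed frame with $2n$ vectors and polynomial condition number.

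There is a parallel question in real phase retrieval, where the minimal number of measurements is also $2n-1$. Balan and Wang [1] conjectured that every frame of that length is exponentially unstable, and Shmalo [12] proved this for Gaussian frames.

In this paper we obtain a lower bound for all frames. For each $0<\beta<1/2$ and all large $n$, we show that
$$N-m\le(2+\delta)n,\quad n^{-\beta}\le\delta\le1\qquad\Longrightarrow\qquad\kappa_m(\Phi)\ge n^{c/\delta},\tag{1.1}$$
with $c=c(\beta)>0$. The frame may be sparse or structured, it need not have full spark, and $m=0$ is allowed. If $N-m=(2+\delta)n$ and $N$ is polynomial in $n$, then Gaussian frames satisfy $\kappa_m\le n^{C/\delta}$ with high probability. Thus the optimal condition number is $n^{\Theta(1/\delta)}$ in this range. At $N-m=2n-1$ or $2n$, (1.1) gives $\kappa_m\ge\exp(n^\beta)$. We do not determine the optimal order there.

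Section 2 relates the condition number to sums of frame coefficients over the cycles of a permutation. Section 3 proves (1.1), and Section 4 gives the matching estimate for Gaussian frames.

## 2. Condition numbers and sums over cycles

In this section we collect some elementary facts about $\kappa_m$. The first explains Definition 1.2.

**Proposition 2.1.** *If a map $\mathcal R:\mathbb R^k\to\mathbb R^n$ satisfies $\|\mathcal R(T_{\mathbf i}f+e)-f\|\le C\|e\|$ for all $f$, $\mathbf i$ and $e$, then $C\ge1/a_m(\Phi)$. If $a_m(\Phi)>0$, least squares recovery satisfies this estimate with $C=2/a_m(\Phi)$.*

**Proof.** We have $\mathcal R(T_{\mathbf j}g)=g$, so taking $e=T_{\mathbf j}g-T_{\mathbf i}f$ gives the first statement. If $(\mathbf j,g)$ minimizes $\|T_{\mathbf j}g-(T_{\mathbf i}f+e)\|$, then $\|T_{\mathbf j}g-T_{\mathbf i}f\|\le2\|e\|$. This gives the second. □

For lower bounds we may assume that $\kappa_m(\Phi)<\infty$, and we do so until the end of Section 3. Set
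$$T=T_{(1,\dots,k)},\qquad E=T\mathbb R^n\subset\mathbb R^k,\qquad W=E^\perp .$$
Then $\dim E=n$, $\dim W=k-n$, and
$$\text{no two different vectors of $E$ are rearrangements of each other.}\tag{2.1}$$
The next lemma is a local form of [7, Corollary 3.5].

**Lemma 2.2.** *If a subspace $E'\subset E$ is supported on a nonempty set $X$, then $|X|\ge2\dim E'-1$. In particular, $k\ge2n-1$.*

**Proof.** Let $P$ permute the coordinates in $X$ cyclically. By (2.1), every vector in $E'\cap PE'$ is fixed by $P$, and is therefore constant on $X$. Hence $1\ge\dim(E'\cap PE')\ge2\dim E'-|X|$. □

The following estimate will cover the values of $\delta$ that are bounded away from zero.

**Lemma 2.3.** *If $n\ge14$ and $k\le3n$, then $\kappa_m(\Phi)\ge\sqrt n/4$.*

**Proof.** Let $x_{(1)}\ge\dots\ge x_{(k)}$ be the entries of $x=Tf$. The functions $d_j(f)=x_{(j)}+x_{(k+1-j)}$ are continuous and odd. They are the differences between the sorted entries of $Tf$ and those of $T(-f)$.

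Put $r=\lceil n/4\rceil$. There are at most $n-1$ indices $j\le\lceil k/2\rceil$ such that $j\le r$ or $j-r$ is even. By the Borsuk–Ulam theorem, the corresponding $d_j$ vanish at some unit vector $f$. For every other $j\le\lceil k/2\rceil$,
$$|d_j|=|d_j-d_{j-1}|\le(x_{(j-1)}-x_{(j)})+(x_{(k+1-j)}-x_{(k+2-j)}).$$
Since $d_j=d_{k+1-j}$, we get
$$2a_m(\Phi)\le\sum_{j=1}^k|d_j|\le2(x_{(r)}-x_{(k+1-r)})\le\frac{4\|x\|}{\sqrt r}\le\frac{8\|T\|}{\sqrt n}.\qquad\square$$

For a vector $v$ and an index set $S$, write $v(S)=\sum_{i\in S}v_i$. A *block family* is a family $\mathcal S$ of pairwise disjoint nonempty index sets. For a space $U$ of vectors, define
$$U_{\mathcal S}=\{u\in U:\ u(S)=0\text{ for all }S\in\mathcal S\}.$$
Cycle decompositions were used in [13] to prove uniqueness. Here they produce signals that are hard to distinguish.

**Lemma 2.4.** *Let $\mathcal S$ be a block family in $[k]$ with $W_{\mathcal S}=\{0\}$. Then every $v\in E$ with $v([k])=0$ satisfies*
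$$\|v\|\le2\kappa_m(\Phi)\sum_{S\in\mathcal S}|v(S)|.$$

**Proof.** Complete $\mathcal S$ to a partition of $[k]$ by adding at most one block. Let $F$ be the space of vectors that are constant on each block, and let $\Pi$ be the orthogonal projection onto $F$. Since $v([k])=0$, we have $\|\Pi v\|\le2\sum_{S\in\mathcal S}|v(S)|$.

Let $P$ be a permutation matrix whose cycles are the blocks. Then $I-P$ has kernel $F$ and range $F^\perp$. The hypothesis gives $E^\perp\cap F^\perp=\{0\}$. Hence $E+F=\mathbb R^k$ and $(I-P)E=F^\perp$.

Choose $y\in E$ with $v+(I-P)y=\Pi v$, and write $v+y=Tf$ and $y=Tg$. Then $Tf-PTg=\Pi v$, so
$$\|v\|\le\|T\|\,\|f-g\|\le\kappa_m(\Phi)\|\Pi v\|.\qquad\square$$

## 3. A lower bound for arbitrary frames

This section is devoted to our main result.

**Theorem 3.1.** *For every $0<\beta<1/2$ there exist $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $n^{-\beta}\le\delta\le1$, $m\ge0$ and $N-m\le(2+\delta)n$. Then every frame $\Phi=\{\varphi_i\}_{1\le i\le N}$ for $\mathbb R^n$ satisfies*
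$$\kappa_m(\Phi)\ge n^{c/\delta}.$$

Taking $\delta=n^{-\beta}$ gives a bound which applies in particular to the constructions in [7] with $N-m=2n-1$ or $2n$.

**Corollary 3.2.** *Let $0<\beta<1/2$ and let $n$ be sufficiently large. If $N-m\le2n+n^{1-\beta}$, then $\kappa_m(\Phi)\ge\exp(n^\beta)$ for every frame $\Phi$ of $N$ vectors in $\mathbb R^n$.*

In view of Lemma 2.4, we need blocks whose sums determine every vector of $W$, but almost vanish on one vector of $E$. We choose them in two rounds. The first round leaves a subspace of $W$ whose nonzero vectors have many nonzero entries at unused indices. We then find $v\in E$ whose short partial sums over these indices are very dense in an interval. This density provides the blocks of the second round.

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 3.1. Linear relations with large supports

Let $U\subset\mathbb R^R$ be a subspace, $\mathcal S$ a block family in $R$, and $R'\subset R\setminus\bigcup\mathcal S$. We say that the restriction $U_{\mathcal S}|_{R'}$ is *derived* from $U$. This relation is transitive. A set $B\subset R$ is an *information set* of $U$ if the restriction map $U\to\mathbb R^B$ is bijective.

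**Proposition 3.3.** *There is an absolute constant $c_0\in(0,1)$ such that, for large $n$ and $k\le2.01n$, some space derived from $W$ has dimension at least $c_0n$ and has no nonzero vector with fewer than $c_0n$ nonzero entries.*

We first construct a derived space with many disjoint information sets. This uses the base packing theorem of Edmonds.

**Proposition 3.4.** (See [4].) *A finite family $X$ of vectors contains $Q$ disjoint bases of its span if and only if $|X\setminus X'|\ge Q(\operatorname{rank}X-\operatorname{rank}X')$ for all $X'\subset X$.*

**Lemma 3.5.** *Fix an integer $Q\ge2$. For large $n$ and $k\le2.01n$, there is a space derived from $W$, of dimension at least $n/(20Q)$, whose index set is a disjoint union of $Q$ information sets.*

**Proof.** Let $\psi_i\in W^*$ be the $i$-th coordinate functional. The linear relations among the $\psi_i$ are exactly the vectors of $E$.

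We maintain a block family $\mathcal S$ and sets $Z,A\subset[k]$ such that $\bigcup\mathcal S$, $Z$ and $A$ are disjoint. Put
$$\Gamma=\operatorname{span}\Big\{\sum_{i\in S}\psi_i:S\in\mathcal S\Big\},\qquad\Gamma'=\Gamma+\operatorname{span}\{\psi_i:i\in Z\}.$$
For $X\subset A$, let $\operatorname{rk}X$ be the rank of $\{\psi_i\}_{i\in X}$ modulo $\Gamma'$. Parallelism is also understood modulo $\Gamma'$. We preserve two properties.

(i). The set $Z$ indexes a family containing $Q$ disjoint bases of $\Gamma'/\Gamma$, and $|Z|\le2Q\dim(\Gamma'/\Gamma)$.

(ii). Every nonempty $X\subset A$ satisfies $\operatorname{rk}X\ge1$ and $|X|\le Q(\operatorname{rk}X+1)$.

Start with $\mathcal S=Z=\emptyset$ and $A=\{i:\psi_i\ne0\}$. By Lemma 2.2, a subfamily of the $\psi_i$ of rank $r$ has at most $2r+1$ members. Thus (ii) holds and $|A|\ge k-1$. The *excess* $|A|-2\operatorname{rk}A$ is initially at least $2n-k-1\ge-n/100-1$.

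At each step, make the first of the following moves that is available.

(a). Suppose that some nonempty $X\subset A$ has $|X|\ge Q\operatorname{rk}X$. Choose a largest set $X\subset A$ maximizing $|X|-Q\operatorname{rk}X$, and transfer it from $A$ to $Z$.

(b). Suppose that some $\psi_i$, $i\in A$, is parallel to no other $\psi_j$, $j\in A$. Remove $i$ from $A$ and add $\{i\}$ to $\mathcal S$.

(c). Suppose that $\binom{\operatorname{rk}A}{2}>k$. The sums of two members of a basis have different directions. So there are different $i,j\in A$ such that $\psi_i+\psi_j$ is nonzero modulo $\Gamma'$ and is parallel to no $\psi_l$, $l\in A$. Remove $i,j$ from $A$ and add $\{i,j\}$ to $\mathcal S$.

In move (a), Proposition 3.4 gives $Q$ disjoint bases in $X$ modulo $\Gamma'$, and (ii) gives $|X|\le2Q\operatorname{rk}X$. Hence (i) is preserved. By the choice of $X$, every nonempty $X'\subset A\setminus X$ satisfies
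$$|X'|<Q(\operatorname{rk}(X\cup X')-\operatorname{rk}X),$$
so (ii) is preserved. The excess decreases by at most $|X|$.

In moves (b) and (c), the new block sum lies outside $\Gamma'$. Hence $\Gamma'/\Gamma$ is unchanged up to the natural isomorphism, and (i) is preserved. No remaining vector becomes zero, and ranks drop by at most one. Since (a) was unavailable, (ii) is preserved. Move (b) increases the excess by one, and move (c) does not decrease it.

When the process stops, $|A|\le Q\operatorname{rk}A=O(Q\sqrt n)$. If $\dim(\Gamma'/\Gamma)\ge n/(20Q)$, we restrict $W_{\mathcal S}$ to the union of the $Q$ bases in (i) and are done. Suppose instead that this dimension is smaller. Then $|Z|<n/10$ throughout. Comparing the initial and final excess shows that move (b) was made at most $0.11n+O(Q\sqrt n)\le n/8$ times.

Consider the first moment at which neither (a) nor (b) is available, and put $F=Z\cup\bigcup\mathcal S$. All blocks are then singletons. So $\Gamma'=\operatorname{span}\{\psi_i:i\in F\}$ and $|F|\le0.225n$, whence
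$$\operatorname{rk}A\ge n-1-|F|\ge3(|F|+1).$$
There are at least $\operatorname{rk}A$ parallel classes in $A$, and each has at least two members. Thus there are $3(|F|+1)$ vectors $w_l=e_{i_l}+\rho_le_{j_l}$, with $\rho_l\ne0$ and with disjoint supports outside $F$, each of which agrees outside $F$ with a vector of $E$.

Divide these vectors into triples. For a triple $w_1,w_2,w_3$, the vectors
$$x=\rho_2w_1+\rho_3w_2+\rho_1w_3,\qquad y=\rho_3w_1+\rho_1w_2+\rho_2w_3$$
both have the nonzero entries $\rho_1,\rho_2,\rho_3,\rho_1\rho_2,\rho_2\rho_3,\rho_3\rho_1$. They are different unless $\rho_1=\rho_2=\rho_3$, in which case we take $x=w_1$ and $y=w_2$ instead.

For the $q$-th triple, let $x^{(q)},y^{(q)}\in E$ agree with $x,y$ outside $F$. There are $|F|+1$ triples, so some nontrivial combination $\sum_q\lambda_q(x^{(q)}-y^{(q)})$ vanishes on $F$. Then $\sum_q\lambda_qx^{(q)}$ and $\sum_q\lambda_qy^{(q)}$ are different vectors of $E$ which are rearrangements of each other. This contradicts (2.1). □

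We now remove the vectors of small support by imposing sparse random checks, in the spirit of Gallager's codes [6].

**Proof of Proposition 3.3.** Let $\rho\le1/12$ be a small absolute constant, and put $Q=\lceil5/\rho^2\rceil$. Let $U\subset\mathbb R^R$ be given by Lemma 3.5. Write $r=\dim U$, so that $|R|=Qr$, and put $w=\rho Qr$.

Let $\mathcal F$ be the set of subspaces $\{u\in U:\operatorname{supp}u\subset X\}$ with $|X|\le3w$. One of the $Q$ information sets, say $B$, meets $X$ in at most $3\rho r$ indices. Hence such a subspace has dimension at most $3\rho r$. It is defined by the vanishing of the coordinates in $B\setminus X$ and of at most $3\rho r$ further coordinates. Therefore
$$|\mathcal F|\le Q\big(eQ/(3\rho)\big)^{6\rho r}.$$

We construct a block family $\mathcal S$ in $\lfloor r/2\rfloor$ steps. Each step adds at most one block, of size at most $10/\rho$, so at most $w$ indices are ever used. Call $F\in\mathcal F$ *active* if some vector of $F_{\mathcal S}$ has at least $w$ nonzero entries at unused indices. An inactive subspace stays inactive. Put
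$$\Psi=\sum_{F\text{ active}}2^{\dim F_{\mathcal S}}.$$

Form a random set $S$ by marking each unused index independently with probability $2/w$, and then keeping each marked index with probability $1/2$. If $u$ has at least $w$ nonzero unused entries, then $\mathbb P(u(S)\ne0)\ge(1-e^{-2})/2$. Also $\mathbb E|S|\le1/\rho$, so $\mathbb P(|S|>10/\rho)\le1/10$.

Add $S$ to $\mathcal S$ if $0<|S|\le10/\rho$. For each active $F$, the dimension of $F_{\mathcal S}$ drops with probability at least $1/4$. Hence some choice multiplies $\Psi$ by at most $7/8$. Making such a choice at each step, we end with
$$\Psi\le Q\big(eQ/(3\rho)\big)^{6\rho r}\,2^{3\rho r}\,(7/8)^{\lfloor r/2\rfloor}<1,$$
provided that $\rho$ is small and $n$ is large. So no subspace is active.

Let $R_1$ be the set of unused indices. A vector of $U_{\mathcal S}$ with fewer than $2w$ nonzero entries in $R_1$ belongs to a member of $\mathcal F$, and hence has fewer than $w$ such entries. These vectors therefore form a subspace $U_0$. By considering a generic vector of $U_0$, we see that the union $X$ of their supports in $R_1$ has size less than $w$. In particular, $\dim U_0\le3\rho r$.

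Restrict $U_{\mathcal S}$ to $R_1\setminus X$. The kernel is $U_0$. The image has dimension at least $r/2-3\rho r\ge r/4$, and each of its nonzero vectors has at least $w$ nonzero entries. Since $r\ge n/(20Q)$, the proposition follows. □

### 3.2. Vectors with dense partial sums

The result of this subsection concerns arbitrary subspaces and does not use (2.1).

**Proposition 3.6.** *Given $0<\beta<1/2$ and $0<c_0<1$, there exist $a>0$, $c_1\in(0,c_0/4)$, $t_0$ and $n_0$ with the following property. Let $n\ge n_0$, $k\le3n$, and let $t$ be an integer with $t_0\le t\le n^\beta$. Let $R\subset[k]$ have size at least $c_0n$, and let $V\subset\mathbb R^k$ be a subspace of dimension at least $n/(t\log n)$. Then there exist $v\in V$ with $\|v\|\ge1/10$ and $b\ge0$ such that*

(i). *$|v_i|\le b$ for all but at most $3c_0n/4$ indices $i\in R$;*

(ii). *whenever $Y\subset R$, $|Y|\le c_1n$ and $|z|\le b$, there is a possibly empty set $S\subset R\setminus Y$ with $|S|\le t$ and $|v(S)-z|\le n^{-at}$.*

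The vector will be Gaussian. We choose its covariance by a regularized version of Forster's radial isotropic position [5].

**Lemma 3.7.** *Let $V\subset\mathbb R^k$ have dimension $d\ge1$, and let $\varepsilon>0$. There is a centered Gaussian vector $v$ in $V$, with covariance of operator norm $1$, which has the following property. If $\sigma_i^2=\mathbb Ev_i^2$, then the variables $g_i=v_i/\sigma_i$ with $\sigma_i\ge\varepsilon$ have covariance matrix at most $(4k/d)I$.*

**Proof.** Let $a_i$ be the orthogonal projection of $e_i$ onto $V$, and put $\lambda=2k/d$. Over symmetric operators $0<\Sigma\le I$ on $V$, minimize
$$G(\Sigma)=\sum_{i=1}^k\log\big(\varepsilon^2+\langle\Sigma a_i,a_i\rangle\big)-\lambda\log\det\Sigma .$$
A minimizer exists because $G\to\infty$ as $\det\Sigma\to0$. Let $v$ have this covariance.

The derivative of $G((1+h)\Sigma)$ at $h=0$ is at most $k-\lambda d<0$, so $\|\Sigma\|=1$. For a unit vector $u\in V$, the operators $\Sigma^{1/2}(I-huu^T)\Sigma^{1/2}$ are admissible for $0\le h<1$. Differentiating at $h=0$ gives
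$$\sum_{i=1}^k\frac{\langle\Sigma^{1/2}a_i,u\rangle^2}{\varepsilon^2+\sigma_i^2}\le\lambda .$$
Hence the Gram matrix of the vectors $\Sigma^{1/2}a_i/\sigma_i$ with $\sigma_i\ge\varepsilon$ has norm at most $2\lambda$. This is the required covariance matrix. □

We also use a Gaussian form of the Brascamp–Lieb inequality.

**Proposition 3.8.** (See [2, Theorem 1(i)].) *If jointly Gaussian standard normal variables $g_1,\dots,g_w$ have covariance matrix at most $\Lambda I$, then $\mathbb E\prod_iF_i(g_i)\le\prod_i(\mathbb EF_i(g_i)^\Lambda)^{1/\Lambda}$ for all nonnegative measurable functions $F_i$.*

Suppose that functions $F_i$ take values in $[-1,1]$. Proposition 3.8 and Hoeffding's lemma give $\mathbb E\exp\big(\lambda\sum_i(F_i(g_i)-\mathbb EF_i(g_i))\big)\le\exp(w\Lambda\lambda^2/2)$. Consequently,
$$\mathbb P\Big(\Big|\sum_{i=1}^w\big(F_i(g_i)-\mathbb EF_i(g_i)\big)\Big|>uw\Big)\le2\exp\Big(-\frac{u^2w}{2\Lambda}\Big),\qquad u>0.\tag{3.1}$$

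**Proof of Proposition 3.6.** Let $c_2$ be a small absolute constant, to be fixed in Step 3. Set
$$\nu=\frac{1-2\beta}3,\quad\tau=\lfloor c_2t\rfloor,\quad\varepsilon=n^{-2\nu\tau},\quad a=\frac{\nu c_2}2,\quad\eta=10^{-4},\quad c_1=\frac{\eta c_0}{20}.$$
We take $t_0$, and then $n_0$, sufficiently large. In particular, $\varepsilon\le n^{-2at}$.

Let $v$ be given by Lemma 3.7, so that (3.1) applies with $\Lambda=12t\log n$. Let $A$ consist of the $\lfloor c_0n/2\rfloor$ indices in $R$ with the largest $\sigma_i$. Put
$$\sigma_*=\min_{i\in A}\sigma_i,\qquad b_0=(120/c_0)^{1/2},\qquad b=b_0\sigma_* .$$
The expected number of $i\in R\setminus A$ with $|v_i|>b$ is at most $c_0n/40$, so (i) fails with probability at most $1/10$. Also $\mathbb P(\|v\|<1/10)<1/10$, since the covariance has norm $1$.

If $\sigma_*<\varepsilon$, then (ii) holds with $S=\emptyset$. So assume that $\sigma_*\ge\varepsilon$. It suffices to prove that (ii) holds with probability $1-o(1)$.

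*Step 1. Distribution of the entries.* Put $J=\lceil t/\log^2t\rceil$, and let $L$ be the least multiple of $J$ with $2^L\ge2/\varepsilon$. Then $L\le t\log n$ and $L/J\le\log^3n$. Define
$$A_j=\{i\in A:2^{-j}<\sigma_i\le2^{1-j}\},\qquad A_{p,l}=\bigcup_{j=p}^lA_j,\qquad h=\frac{|A|}{8L}.$$
We have $A=A_{1,L}$ and $h/\Lambda\ge cn^{3\nu}/\log^2n$.

With probability $1-o(1)$, the following hold for all $1\le p\le l\le L$ such that $w:=|A_{p,l}|\ge h$.

(a). At most $\eta w$ indices in $A_{p,l}$ have $|g_i|>10$. At least $w/10$ have $g_i\in[1,2]$, and at least $w/10$ have $g_i\in[-2,-1]$.

(b). For all $|\xi|\le2^{n^{\nu/2}w/h}$,
$$\Big|\frac1w\sum_{i\in A_{p,l}}\exp(\mathrm i\,\xi\,2^pv_i)\Big|\le\exp(-4^{p-l}\xi^2/2)+n^{-\nu}.$$

Statement (a) follows directly from (3.1). In (b), the first term on the right bounds the expectation of the average. Apply (3.1) with $u=n^{-\nu}/4$ to the real and imaginary parts, at the points of $n^{-3}\mathbb Z$ in the stated range. The total failure probability is at most
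$$12n^3\,2^{n^{\nu/2}w/h}\exp\Big(-\frac{n^{-2\nu}w}{32\Lambda}\Big)\le\exp(-n^{\nu/2}).$$
With probability $1-o(1)$, all $|g_i|$ are at most $n$. The average and its expectation are then $2n$-Lipschitz in $\xi$, which extends the estimate to all $\xi$ in the range. There are at most $L^2\le n^2$ pairs $(p,l)$, so a union bound applies.

Fix $v$ satisfying (a) and (b), and let $Y$ and $z$ be as in (ii).

*Step 2. A centered distribution avoiding $Y$.* Divide $[L]$ into intervals of length $J$, and divide $A$ into the corresponding groups. The groups of size less than $4hJ$ contain fewer than $|A|/2$ indices in total. Since $|Y|\le\eta|A|/8$, the groups in which $Y$ has density greater than $\eta/2$ contain at most $|A|/4$ indices. So some group has size $M\ge4hJ$ and contains at most $\eta M/2$ indices of $Y$. Note that $M\ge cn/\log^3n$.

Over its interval, the numbers
$$y_j=|A_j|-\eta^{-1}|A_j\cap Y|-\frac M{4J}$$
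have sum at least $M/4$. Let $q$ be the right endpoint of the interval, and choose $p$ in the interval to maximize $\sum_{j=p}^qy_j$. Then $\sum_{j=p}^ly_j\ge0$ for $p\le l\le q$. Writing $w_l=|A_{p,l}|$, we obtain
$$w_l\ge\frac{(l-p+1)M}{4J}\ge(l-p+1)h,\qquad|A_{p,l}\cap Y|\le\eta w_l,\qquad\frac M4\le w_q\le M.\tag{3.2}$$
Thus (a) and (b) apply to each $A_{p,l}$. Since $w_q/h\ge J$ and $n^{\nu/2}J\ge L$, the range in (b) for $l=q$ includes $|\xi|\le2/\varepsilon$.

Put $x_i=2^pv_i$ and $B=\{i\in A_{p,q}\setminus Y:|g_i|\le10\}$. Then $|x_i|\le20$ on $B$. Each $B_l:=B\cap A_{p,l}$ omits at most $2\eta w_l$ indices of $A_{p,l}$. It contains at least $w_l/11$ indices with $g_i\ge1$, and at least $w_l/11$ with $g_i\le-1$.

Let $H=\sum_{j=p}^q2^{p-j}|A_j|$. Summation by parts shows that the sums of the positive and negative parts,
$$H_+=\sum_{i\in B}x_i^+,\qquad H_-=\sum_{i\in B}x_i^-,$$
both lie in $[H/11,20H]$. Let $\mu$ be the probability distribution on $B$ whose weights are proportional to $H_-$ where $x_i\ge0$, and to $H_+$ where $x_i<0$. Then
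$$\sum_{i\in B}\mu_ix_i=0,\qquad\frac1{220M}\le\mu_i\le\frac{1000}M.\tag{3.3}$$
Its variance $\varsigma^2=\sum_i\mu_ix_i^2$ is at most $400$. By considering $B_p$, we see that it is at least $c/J$. So $\omega:=\varsigma\sqrt t$ satisfies
$$c\log t\le\omega\le20\sqrt t.\tag{3.4}$$

*Step 3. The characteristic function.* Let $\chi(\xi)=\sum_i\mu_i\exp(\mathrm i\xi x_i)$. Taylor's formula gives
$$\Big|\chi(\xi)-1+\frac{\varsigma^2\xi^2}2\Big|\le\frac{10}3\varsigma^2|\xi|^3,\qquad|\chi(\xi)|\le e^{-\varsigma^2\xi^2/3}\qquad(|\xi|\le1/20).\tag{3.5}$$
Suppose that $|\xi|\ge2^{l-p}/20$ and that $\xi$ lies in the range of (b) for $A_{p,l}$. Separating a mass $1/(220M)$ from each point of $B_l$, we get
$$1-|\chi(\xi)|\ge\frac{|B_l|-\big|\sum_{i\in B_l}\exp(\mathrm i\xi x_i)\big|}{220M}\ge\frac{(1-4\eta-e^{-1/800}-n^{-\nu})w_l}{220M}\ge\frac{w_l}{10^6M}.$$
By (3.2), there is therefore an absolute constant $c_3>0$ such that
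$$\begin{aligned}|\chi(\xi)|&\le e^{-c_3j/J}&&\text{if }\ 2^{j-1}/20\le|\xi|\le2^j/20,\quad1\le j\le q-p,\\|\chi(\xi)|&\le e^{-c_3}&&\text{if }\ 2^{q-p}/20\le|\xi|\le1/\varepsilon.\end{aligned}\tag{3.6}$$

The last range is too long for the pointwise bound alone. As in the circle method, we combine it with an even moment. Let $\chi_0(\xi)=w_q^{-1}\sum_{i\in A_{p,q}}\exp(\mathrm i\xi x_i)$ and $\Delta(\xi)=(1-\varepsilon|\xi|/2)^+$. The Fourier transform of $\Delta$ is nonnegative. Hence $\int\Delta|\chi|^{2\tau}$ is a homogeneous polynomial of degree $2\tau$ in the $\mu_i$ with nonnegative coefficients. Using $\mu_i\le1000/w_q$ and then (b), we obtain
$$\begin{aligned}\int_{|\xi|\le1/\varepsilon}|\chi|^{2\tau}&\le2\cdot1000^{2\tau}\int\Delta|\chi_0|^{2\tau}\\&\le2\cdot2000^{2\tau}\int\Delta(\xi)\big(e^{-\tau4^{p-q}\xi^2}+\varepsilon\big)\,d\xi\ \le\ 2000^{2\tau}\,2^{J+2}.\end{aligned}$$
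For $t'\in\{t-2,t\}$, this and (3.6) give
$$\int_{1/20\le|\xi|\le1/\varepsilon}|\chi|^{t'}\le\sum_{j\ge1}2^je^{-c_3jt'/J}+e^{-c_3(t'-2\tau)}2000^{2\tau}2^{J+2}\le\frac1t.\tag{3.7}$$
For the last inequality, choose $c_2$ small in terms of $c_3$ and then $t_0$ large, using $t/J\ge\frac12\log^2t$.

*Step 4. A sum near the target.* Fix a nonzero Schwartz function $F\ge0$ whose Fourier transform is supported in $[-1,1]$. Put $K(y)=(1-y^2/C_0^2)F(y)$, with $C_0$ so large that $\widehat K(0)=\int K>0$. Then $\widehat K$ is supported in $[-1,1]$, $K\le F$, and $K(y)>0$ implies $|y|<C_0$.

Draw indices $i_1,\dots,i_t$ independently from $\mu$, and put $X_{t'}=x_{i_1}+\dots+x_{i_{t'}}$. For $G\in\{F,K\}$ and $y\in\mathbb R$, Fourier inversion gives
$$\mathbb E\,G\Big(\frac{X_{t'}-y}\varepsilon\Big)=\frac\varepsilon{2\pi}\int\widehat G(\varepsilon\xi)\chi(\xi)^{t'}e^{-\mathrm i\xi y}\,d\xi .$$
By (3.4), (3.5) and (3.7),
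$$\sup_y\ \mathbb E\,F\Big(\frac{X_{t-2}-y}\varepsilon\Big)\le\frac{C\varepsilon}\omega.\tag{3.8}$$

Now take $y=2^pz$. Since $A_p\ne\emptyset$, we have $\sigma_*\le2^{1-p}$ and hence $|y|\le2b_0$. Substituting $\xi=\zeta/\omega$ gives
$$\frac{2\pi\omega}\varepsilon\,\mathbb E\,K\Big(\frac{X_t-y}\varepsilon\Big)=\int_{|\zeta|\le\omega/20}\widehat K(\varepsilon\zeta/\omega)\,\chi(\zeta/\omega)^t\,e^{-\mathrm i\zeta y/\omega}\,d\zeta+O(\omega/t).$$
By (3.5), the integrand is bounded by $Ce^{-\zeta^2/3}$, and
$$\chi(\zeta/\omega)=1-\frac{\zeta^2}{2t}+O\Big(\frac{|\zeta|^3}{t\omega}\Big).$$
By (3.4), the right side of the preceding identity therefore tends to $\sqrt{2\pi}\,\widehat K(0)$ as $t\to\infty$, uniformly in all the other data. So $\mathbb EK((X_t-y)/\varepsilon)\ge c\varepsilon/\omega$ for $t\ge t_0$.

Two specified draws coincide with probability at most $1000/M$. Condition on these two draws, and use $K\le F$ and (3.8). The outcomes with a repeated index then contribute at most $Ct^2\varepsilon/(M\omega)$ to the expectation. Since
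$$t^2/M\le Cn^{2\beta-1}\log^3n\to0,$$
some outcome with different indices has $K((X_t-y)/\varepsilon)>0$. These indices form a set $S\subset R\setminus Y$ with $|S|=t$ and
$$|v(S)-z|\le2^{-p}C_0\varepsilon\le n^{-at}.\qquad\square$$

### 3.3. Construction of the permutation

It remains to combine the two propositions.

**Proof of Theorem 3.1.** Let $c_0$ be given by Proposition 3.3, and $a,c_1,t_0$ by Proposition 3.6. Put
$$t=\Big\lfloor\frac{c_1}{5\delta}\Big\rfloor,\qquad D=\lceil2\delta n\rceil+1 .$$
Choose $\delta_0\le\min(1/100,c_0/3)$ so small that $\delta\le\delta_0$ implies $t\ge\max(t_0,4/a)$. For $\delta>\delta_0$ the theorem follows from Lemma 2.3, so assume $\delta\le\delta_0$. For large $n$ we have
$$t\le n^\beta,\qquad D\le c_0n,\qquad2tD+t\le c_1n,\qquad\delta n\ge\frac n{t\log n}.$$

Start with the space in Proposition 3.3 and set coordinates equal to zero one at a time. This gives a derived space $U=W_{\mathcal S}|_R$ of dimension exactly $D$, in which every nonzero vector has at least $c_0n$ nonzero entries.

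We may assume that the restriction $W_{\mathcal S}\to U$ is injective. Indeed, suppose that $u\in W_{\mathcal S}$ vanishes on $R$ and $u_i\ne0$. Make $\{i\}$ a block, splitting it off from its present block if it belongs to one. This lowers $\dim W_{\mathcal S}$ by one. It does not change $U$, since the $i$-th entry can be corrected with a multiple of $u$.

After discarding blocks whose conditions are redundant, we have $|\mathcal S|=k-n-D$. Hence
$$V=\{v\in E_{\mathcal S}:v([k])=0\}$$
has dimension at least $D-(k-2n)-1\ge\delta n$. Apply Proposition 3.6 to $V$ and $R$ to obtain $v$ and $b$, and put $\theta=n^{-at}$.

We claim that for every nonzero $u\in U$ and every $Y\subset R$ with $|Y|\le2tD$, there is a set $S\subset R\setminus Y$ such that
$$|S|\le2t,\qquad|v(S)|\le3\theta,\qquad u(S)\ne0.\tag{3.9}$$
Since $3c_0n/4+c_1n<c_0n$, some $i\in R\setminus Y$ has $u_i\ne0$ and $|v_i|\le b$. Choose numbers $z_0=v_i,z_1,\dots,z_r=0$ in $[-b,b]$ with $|z_j-z_{j-1}|\le\theta$. Put $S_0=\{i\}$. By Proposition 3.6(ii), we can choose successively
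$$S_j\subset R\setminus(Y\cup S_{j-1}),\qquad|S_j|\le t,\qquad|v(S_j)-(-1)^jz_j|\le\theta .$$
The sets $S_{j-1}\cup S_j$ and the set $S_r$ all satisfy the first two conditions in (3.9). If $u$ summed to zero on each of them, then $u_i=u(S_0)=(-1)^ru(S_r)=0$. This is false, so the claim holds.

Apply the claim $D$ times. Each time, let $Y$ be the union of the new blocks already chosen, and let $u\in U$ be a nonzero vector that sums to zero on each of them. Each application lowers the dimension of the space of such vectors by one. Adding the $D$ new blocks to $\mathcal S$ therefore gives a block family $\mathcal S'$ with $W_{\mathcal S'}=\{0\}$.

The vector $v$ sums to zero on the old blocks. Lemma 2.4 now gives
$$\tfrac1{10}\le\|v\|\le6D\theta\,\kappa_m(\Phi).$$
Hence $\kappa_m(\Phi)\ge n^{at-1}/60\ge n^{at/2}$. Since $t\ge c_1/(10\delta)$, the theorem follows. □

## 4. Randomly generated frames

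In this section we show that the order of the exponent in Theorem 3.1 cannot be improved. The result is a quantitative version, for Gaussian entries, of the uniqueness theorems in [7,13].

**Theorem 4.1.** *Let $n\ge3$ and $k=N-m=2n+s$ with $s\ge8$. Let $\varphi_1,\dots,\varphi_N$ be independent standard Gaussian vectors in $\mathbb R^n$. Then, with probability at least $1-1/N$,*
$$\kappa_m(\Phi)\le N^{Ck/s},$$
*where $C$ is an absolute constant.*

**Proof.** Let $G$ be the $N\times n$ matrix with rows $\varphi_i^T$. By Markov's inequality, $\|G\|\le N^2$ with probability at least $1-N^{-2}$.

We begin with a general estimate. Let $M$ be a random matrix with $d\le2n$ columns, let $\sigma(M)=\min_{\|u\|=1}\|Mu\|$, and let $0<\theta\le1$. If $\|M\|\le2N^2$ and $\sigma(M)\le\theta$, then $\|Mu\|\le2\theta$ on a ball of radius $\theta/(2N^2)$ about a unit vector. This ball has Gaussian measure at least $N^{-Cd}\theta^d$. So, for an independent standard Gaussian vector $\gamma\in\mathbb R^d$,
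$$\mathbb P\big(\|M\|\le2N^2,\ \sigma(M)\le\theta\big)\le N^{Cd}\theta^{-d}\,\mathbb P\big(\|M\gamma\|\le2\theta,\ \tfrac12\le\|\gamma\|\le2\big).\tag{4.1}$$

Fix $\mathbf i,\mathbf j\in I_{N,k}$, and put $r=\lceil k/2\rceil$. The directed graph with edges $i_l\to j_l$ is a disjoint union of paths and cycles, where loops count as cycles. We distinguish two cases.

(i). There are at least $r$ cycles. Choose $r$ of them, and let $M$ have the rows $|S|^{-1/2}\sum_{i\in S}\varphi_i^T$, where $S$ runs over their vertex sets. Then $M$ is a standard Gaussian $r\times n$ matrix and $\|M\|\le\|G\|$. Summing over each cycle and using the Cauchy–Schwarz inequality gives
$$\|T_{\mathbf i}f-T_{\mathbf j}g\|\ge\|M(f-g)\|.$$
The right side of (4.1) is at most $N^{Ck}\theta^{r-n}\le N^{Ck}\theta^{s/4}$.

(ii). There are fewer than $r$ cycles. Let $M=(T_{\mathbf i},-T_{\mathbf j})$, so that $\|M\|\le2\|G\|$. Write $T_{\mathbf i}=P_{\mathbf i}G$, where $P_{\mathbf i}$ selects coordinates. Condition on $\gamma=(f,g)$ with $1/2\le\|\gamma\|\le2$, and let $s_1\ge s_2$ be the singular values of the $n\times2$ matrix with columns $f,g$. Then $1/3\le s_1\le2$.

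By the singular value decomposition, $M\gamma$ is a centered Gaussian vector with covariance $s_1^2M_1M_1^T+s_2^2M_2M_2^T$, where
$$M_1=\alpha_1P_{\mathbf i}-\alpha_2P_{\mathbf j},\qquad M_2=\alpha_2P_{\mathbf i}+\alpha_1P_{\mathbf j},\qquad\alpha_1^2+\alpha_2^2=1 .$$
Since $M_1M_1^T+M_2M_2^T=2I$, all eigenvalues of the covariance are at least $s_2^2$.

Delete one edge from each cycle, which leaves at least $r$ edges. Suppose that $|\alpha_1|\ge|\alpha_2|$, the other case being symmetric. The rows of $M_1$ given by the remaining edges, together with the columns given by their initial vertices, form a matrix $\alpha_1I-\alpha_2Z$ with $Z$ nilpotent and $\|Z\|\le1$. Its inverse has norm at most $\sqrt2k$. Hence at least $r$ eigenvalues of the covariance are at least $(5k)^{-2}$.

Using these $r$ eigendirections and $n-2$ of the others, we get
$$\mathbb P(\|M\gamma\|\le2\theta\mid\gamma)\le(Ck\theta)^r(C\theta/s_2)^{n-2}.$$
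Now $s_1s_2=\|f\|\operatorname{dist}(g,\mathbb Rf)$. For Gaussian $\gamma$, the two factors are independent chi variables with $n$ and $n-1$ degrees of freedom. Their negative moments of order $n-2$ are bounded by an absolute constant. Since $s_1\le2$ on the event in question, the right side of (4.1) is at most
$$N^{Ck}\theta^{r+n-2-2n}\le N^{Ck}\theta^{s/2-2}\le N^{Ck}\theta^{s/4}.$$

In both cases, $\sigma(M)>\theta$ implies that $\|T_{\mathbf i}f-T_{\mathbf j}g\|\ge\theta\|f-g\|/\sqrt2$ for all $f,g$. Take $\theta=N^{-C'k/s}$ with $C'$ large, and sum over the at most $N^{2k}$ pairs $(\mathbf i,\mathbf j)$. With probability at least $1-1/N$, we obtain $\kappa_m(\Phi)\le\sqrt2N^2/\theta$. As $k/s\ge1$, this proves the theorem. □

Let $\kappa(n,N,m)$ be the infimum of $\kappa_m(\Phi)$ over all frames of $N$ vectors in $\mathbb R^n$. Theorems 3.1 and 4.1 together give the following.

**Corollary 4.2.** *Fix $0<\beta<1/2$ and $A>1$, and suppose that $N\le n^A$.*

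(i). *If $n$ is sufficiently large and $N-m=(2+\delta)n$ with $n^{-\beta}\le\delta\le1$, then*
$$n^{c/\delta}\le\kappa(n,N,m)\le n^{CA/\delta},$$
*where $c>0$ depends only on $\beta$ and $C$ is absolute.*

(ii). *For sequences $N=N(n)$ and $m=m(n)$, the number $\kappa(n,N,m)$ is bounded by a polynomial in $n$ for all large $n$ if and only if*
$$\liminf_{n\to\infty}\frac{N-m}n>2 .$$

**Proof.** Part (i) is immediate from the two theorems. In (ii), if the lower limit exceeds $2$, then $k/s$ is bounded for large $n$ and Theorem 4.1 applies. Otherwise, along a subsequence, $N-m\le(2+\delta_n)n$ with $n^{-\beta}\le\delta_n\to0$. Theorem 3.1 then gives superpolynomial growth. □

**Remark 4.3.** The restriction $\beta<1/2$ comes from Proposition 3.6, where sums of $t$ entries are controlled by a Gaussian vector of dimension about $n/t$. Whether every frame with $N-m=2n-1$ satisfies $\kappa_m(\Phi)\ge e^{cn}$ is not settled here.

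## References

[1] R. Balan, Y. Wang, Invertibility and robustness of phaseless reconstruction, Appl. Comput. Harmon. Anal. 38 (2015) 469–488.

[2] W.-K. Chen, N. Dafnis, G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, Adv. Math. 280 (2015) 643–689.

[3] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, R. Balan, Quantitative bounds for sorting-based permutation-invariant embeddings, arXiv:2510.22186, 2025.

[4] J. Edmonds, Lehman's switching game and a theorem of Tutte and Nash-Williams, J. Res. Nat. Bur. Standards Sect. B 69 (1965) 73–77.

[5] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002) 612–625.

[6] R.G. Gallager, Low-density parity-check codes, IRE Trans. Inform. Theory 8 (1962) 21–28.

[7] D. Han, F. Lv, W. Sun, Recovery of signals from unordered partial frame coefficients, Appl. Comput. Harmon. Anal. 44 (2018) 38–58.

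[8] D. Han, W. Sun, Reconstruction of signals from frame coefficients with erasures at unknown locations, IEEE Trans. Inform. Theory 60 (2014) 4013–4025.

[9] D. Hsu, K. Shi, X. Sun, Linear regression without correspondence, in: Advances in Neural Information Processing Systems, vol. 30, 2017.

[10] A. Pananjady, M.J. Wainwright, T.A. Courtade, Linear regression with an unknown permutation: statistical and computational limits, arXiv:1608.02902, 2016.

[11] L. Peng, M.C. Tsakiris, Homomorphic sensing of subspace arrangements, Appl. Comput. Harmon. Anal. 55 (2021) 466–485.

[12] Y. Shmalo, Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem, arXiv:2607.06249, 2026.

[13] J. Unnikrishnan, S. Haghighatshoar, M. Vetterli, Unlabeled sensing with random linear measurements, IEEE Trans. Inform. Theory 64 (2018) 3237–3253.
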